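# Jamming-resistant Spectrum Access: A Short Proof of the Regret Bounds and a Correction to the Reward Distance Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Ren, Ning and Hu study a sender and a receiver that learn which channels to use under jamming. Their main theorem asserts that the normalized rewards of the two parties' best static strategies differ by $O(1/\sqrt T)$ after $T$ timeslots. It is deduced from two high-probability regret bounds. We prove both bounds by one short argument, for the same protocol and parameters and with smaller constants. The bounds give the asserted rate when neither regret falls below $-O(\sqrt T)$. Without such a restriction the theorem is false for general jammers: with one sending radio and two receiving radios, a fixed oblivious jammer keeps the normalized distance at least $1/4$ with probability tending to one. With different parameters, the same protocol achieves distance $O(T^{-1/3})$, at any fixed confidence level, against every jammer that cannot see the current choices and leaves acknowledgements intact.

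**Index Terms**—Anti-jamming, cognitive radio networks, non-stochastic bandits, negative regret.

## 1 Introduction

In a cognitive radio network, secondary users (SUs) communicate on channels that primary users (PUs) leave idle. A jammer who can predict the SUs' choices can block them, so the sender and the receiver must randomize and still find each other. In [1], this task was formulated as a non-stochastic multi-armed bandit problem, with each party running exponential weights over sets of channels. The main result, [1, Theorem 1], concerns the *normalized reward distance* between the parties' best static strategies. Its proof bounds each party's regret and then compares the two.

The protocol descends from the Exp3.P algorithm of Auer *et al.* [2]. The closest earlier analysis is that of György *et al.* [3], which [1] follows for the receiver. It expands the weights to second order, reduces the quadratic term from strategies to channels, bounds that term by the best estimated reward, and absorbs it. A learner that observes only some timeslots, as the sender does, is handled in [3] by a separate proof using Bernstein's inequality for martingales. In [1], the sender's bound is stated without details. Short proofs for one radio observing every timeslot appear in [4] and, for a different algorithm, in [5]. Both retain a second-order term. In [6], a better dependence on the number of radios was obtained, again for a different algorithm.

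The contributions of this paper are as follows.

- We prove both regret bounds together, from elementary inequalities and Markov's inequality (Theorem 1). The analysis of the weights has no second-order term. The sender's factor $k_s^2$ improves to $k_s$, where $k_s$ is its number of radios.
- We deduce the reward distance bound of [1], with a smaller constant, plus a term that vanishes when neither regret is negative (Theorem 2).
- We show that this term cannot be dropped (Theorem 3). **Thus we do not prove [1, Theorem 1] as printed: in its non-stochastic formulation it is false.**
- We show that a change of parameters restores convergence against every jammer of Section 2.2, at the slower rate $T^{-1/3}$ (Theorem 4).

Several ingredients are borrowed. The confidence bound for biased reward estimates is that of [2], [3], adapted to occasional sensing. The scalar inequality (5) is equivalent to one that Neu [5] uses for concentration; we apply it to the weights. To our recollection, the idea that uniform exploration can pay for the second-order term appears for one radio in Audibert and Bubeck [7]. They also showed that biased estimates let exponential weights track a changing best arm, which is the mechanism behind Theorem 3. Lower bounds on regret under full information, like the one we apply to estimated rewards in Theorem 4, are studied in [8], [9].

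## 2 Models and Assumptions

### 2.1 System Model and Assumptions

There are $n$ channels and $T$ timeslots. Party $x\in\{s,r\}$, the sender or the receiver, has $1\le k_x<n$ radios. A *strategy* for $x$ is a set of $k_x$ channels, and $I_t^x$ is the strategy used in timeslot $t$. The sender senses and learns only when a Bernoulli variable $R_t^s$ of mean $\varepsilon_s\in(0,1]$ equals one. For the receiver, put $R_t^r=\varepsilon_r=1$.

Let $a_{f,t}=1$ if channel $f$ is *open* in timeslot $t$, meaning that a packet would get through if both parties chose $f$. Otherwise let $a_{f,t}=0$. This variable accounts for PUs, jamming and sensing errors. As in [1, Section 4.2], the channel rewards are
$$g^s_{f,t}=a_{f,t}\mathbf 1[f\in I^r_t],\qquad g^r_{f,t}=a_{f,t}\mathbf 1[f\in I^s_t].$$
Acknowledgements are delivered, as the analysis in [1] also assumes. Here the sender transmits even when $R_t^s=0$. The variant in which it stays silent is treated at the end of Section 4.

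### 2.2 Threat Model and Assumptions

The vector $(a_{f,t})_f$ may be random and may depend arbitrarily on earlier timeslots. Given this vector and the past, $I_t^s$, $I_t^r$ and $R_t^s$ are drawn independently from their prescribed distributions. This covers the static, random, myopic and adaptive jammers of [1], as well as the arbitrary reward sequences of its bandit formulation.

## 3 The Existing Protocol and Its Analysis

### 3.1 The Protocol

We drop the index $x$ when discussing one party. A reward indexed by a strategy $i$ is the sum of the rewards of its channels. Capital letters denote sums over $t\le T$, so that $G_i=\sum_t\sum_{f\in i}g_{f,t}$.

Algorithm 1 of [1] takes parameters $\eta>0$, $\beta\in(0,1]$ and $\gamma\in(0,1/2]$, and a family $\mathcal C$ of $\lceil n/k\rceil$ strategies covering all channels. It maintains the weights
$$w_{f,t}=\exp\Big(\eta\sum_{u\le t}g'_{f,u}\Big),\qquad w_{i,t}=\prod_{f\in i}w_{f,t},\qquad W_t=\sum_i w_{i,t}.$$
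With probability $\gamma$, it draws $I_t$ uniformly from $\mathcal C$. Otherwise it draws $I_t$ in proportion to $w_{i,t-1}$. If $q_{f,t}$ is the resulting probability that $f\in I_t$, the virtual rewards are
$$g'_{f,t}=\frac{R_t}{\varepsilon}\cdot\frac{g_{f,t}\mathbf 1[f\in I_t]+\beta}{q_{f,t}}.\tag{1}$$

For $\delta\in(0,1)$, let $L_s=\ln(2n/\delta)$ and $L_r=\ln(n/\delta)$. The parameters chosen in [1] are
$$\eta=\sqrt{\frac{\varepsilon\ln n}{4Tn}},\qquad \gamma=\frac{2\eta n}{\varepsilon},\qquad \beta=\sqrt{\frac{kL}{nT\varepsilon}}.\tag{2}$$
Throughout, $T$ is large enough that $\beta$ and $\gamma$ lie in the ranges the protocol requires.

### 3.2 Regret and Reward Distance

Both parties collect the same total reward,
$$\widehat G=\sum_t\sum_{f\in I_t^s\cap I_t^r}a_{f,t}.$$

*Definition 1:* The *regret* of party $x$ is $\rho_x=G^{\max}(x)-\widehat G$, where $G^{\max}(x)=\max_iG_i^x$.

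*Definition 2:* The *normalized reward distance* is
$$\Delta_T=\frac{|G^{\max}(s)-G^{\max}(r)|}{T}=\frac{|\rho_s-\rho_r|}{T}.$$

Theorem 1 of [1] asserts that $\Delta_T=O(1/\sqrt T)$. Its proof rests on the bounds
$$\rho_r\le 6k_r\sqrt{Tn\ln n},\qquad \rho_s\le14k_s^2\sqrt{Tn\ln n/\varepsilon_s},\tag{3}$$
each holding with probability at least $1-\delta$ for suitably chosen $\delta$. From these it concludes that
$$\Delta_T\le20\max\{k_s^2,k_r\}\sqrt{\frac{n\ln n}{\varepsilon_sT}}.\tag{4}$$
However, upper bounds on $\rho_s$ and $\rho_r$ do not bound $|\rho_s-\rho_r|$. A party that changes channels can outperform every static strategy, and its regret is then negative.

## 4 A Short Proof

### 4.1 Proof Overview

Exploration makes each $q_{f,t}$ slightly larger than the part contributed by the weights. We use this surplus to cancel the curvature of the exponential, one channel at a time. The tool is
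$$(1-z/2)(e^z-1)\le z\qquad(z\ge0),\tag{5}$$
which rearranges the trapezoid bound $\int_0^ze^y\,dy\le z(1+e^z)/2$.

For a fixed party, let $\mathbb E_t$ denote expectation given all earlier timeslots and that party's current reward vector $(g_{f,t})_f$. Under $\mathbb E_t$, the variables $I_t$ and $R_t$ are independent and have their prescribed distributions. If $X_t$ is determined by the end of timeslot $t$, then
$$\mathbb E_te^{X_t}\le1\ \text{ for all }t\quad\Longrightarrow\quad \mathbb P\Big[\sum_tX_t>L\Big]\le e^{-L}.\tag{6}$$
Indeed, successive conditioning gives $\mathbb E\exp(\sum_tX_t)\le1$, and Markov's inequality applies.

### 4.2 Theoretical Analysis

Put
$$U_x=k_x\sqrt{Tn\ln n/\varepsilon_x},\qquad V_x=\sqrt{k_xTnL_x/\varepsilon_x}.$$

**Theorem 1:** In the model of Section 2, with the parameters (2), each of the bounds
$$\rho_r\le3U_r+2V_r,\qquad \rho_s\le3U_s+5V_s$$
holds with probability at least $1-\delta$.

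*Proof:* Fix a party. We may assume $n\beta\le k/2$, since otherwise $2V=2n\beta T>kT\ge\rho$. In particular, $\beta\le1/2$. Write
$$h_t=g_{I_t,t}+n\beta\le\frac{3k}2,\qquad A=n\beta T+\frac{kL}{\varepsilon\beta},\qquad \pi_{f,t}=\sum_{i\ni f}\frac{w_{i,t-1}}{W_{t-1}}.$$
We omit $t$ from channel quantities within a timeslot.

*Step 1: the weights.* Let $z_f=\eta kg'_f$. By (1), $\gamma=2\eta n/\varepsilon$ and $|\mathcal C|\le2n/k$, we have $q_fz_f/2\le\eta k/\varepsilon\le\gamma/|\mathcal C|$. Since $\mathcal C$ covers $f$,
$$(1-\gamma)\pi_f\le q_f-\gamma/|\mathcal C|\le q_f(1-z_f/2).$$
Convexity gives $e^{\eta g'_i}\le\frac1k\sum_{f\in i}e^{z_f}$. Using $\ln y\le y-1$ and then (5), we obtain
$$(1-\gamma)\ln\frac{W_t}{W_{t-1}}\le\frac1k\sum_f(1-\gamma)\pi_f(e^{z_f}-1)\le\frac1k\sum_fq_fz_f=\frac{\eta R_th_t}{\varepsilon}.\tag{7}$$
Sum over $t$. As $W_T\ge e^{\eta G'_i}$ and $W_0\le n^k$, every strategy $i$ satisfies
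$$(1-\gamma)G'_i\le\frac{k\ln n}{\eta}+\sum_t\frac{R_th_t}{\varepsilon}.\tag{8}$$

*Step 2: the virtual rewards.* Fix $f$ and let $v=\beta^2/q_f$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $\beta g_f\le1/2$, we get
$$1-q_f+q_fe^{-\beta g_f/q_f}\le1-\beta g_f+v/2\le(1-\beta g_f)e^{v}.$$
Therefore
$$\mathbb E_te^{-\varepsilon\beta g'_f}=1-\varepsilon+\varepsilon e^{-v}\big(1-q_f+q_fe^{-\beta g_f/q_f}\big)\le1-\varepsilon\beta g_f\le e^{-\varepsilon\beta g_f}.$$
Apply (6) to $X_t=\varepsilon\beta(g_{f,t}-g'_{f,t})$. With probability at least $1-ne^{-L}$, all channels satisfy $G_f\le G'_f+L/(\varepsilon\beta)$. Substitute this into (8), using $G_i\le kT$ and $\sum_th_t=\widehat G+n\beta T$:
$$\rho\le\frac{k\ln n}{\eta}+\gamma kT+A+\sum_t\Big(\frac{R_t}{\varepsilon}-1\Big)h_t.\tag{9}$$
Under (2), the first three terms equal $2U$, $U$ and $2V$. For the receiver, the last sum is zero and $ne^{-L}=\delta$, so its bound is proved.

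*Step 3: occasional sensing.* Let $b_t=2\beta h_t/(3k)\in[0,\beta]$. Averaging $e^{R_tb_t}$ over $R_t$ alone gives
$$1+\varepsilon(e^{b_t}-1)\le\exp(\varepsilon b_t+\varepsilon\beta^2).$$
So (6) applies to $X_t=(R_t-\varepsilon)b_t-\varepsilon\beta^2$. With probability at least $1-e^{-L}$,
$$\sum_t\Big(\frac{R_t}{\varepsilon}-1\Big)h_t\le\frac{3k}{2\varepsilon\beta}\big(\varepsilon\beta^2T+L\big)\le\frac32A.\tag{10}$$
This contributes $3V$ to (9). The sender's total failure probability is at most $(n+1)e^{-L_s}\le\delta$. □

**Theorem 2:** Under the hypotheses of Theorem 1, let
$$B=\max\{3U_r+2V_r,\ 3U_s+5V_s\},\qquad \nu=\max\{0,-\rho_s,-\rho_r\}.$$
With probability at least $1-2\delta$,
$$\Delta_T\le(B+\nu)/T.$$
On this event, for fixed $n$, $\varepsilon_s$ and $\delta$, we have $\Delta_T=O(1/\sqrt T)$ whenever $\nu=O(\sqrt T)$.

*Proof:* When both bounds of Theorem 1 hold, $T\Delta_T=\max_x\rho_x-\min_x\rho_x\le B+\nu$. □

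**Discussion.** The calculation in [1] gives $4U_r+2V_r$ for the receiver, and reaches the constant $6$ when $L_r\le k_r\ln n$. In the wider range $L_x\le2k_x\ln n$ we have $V_x\le\sqrt2\,U_x$. Theorem 1 then gives $\rho_r\le6U_r$ and $\rho_s\le11U_s$, which imply (3). In that range,
$$\frac BT\le11\max\{k_s,k_r\}\sqrt{\frac{n\ln n}{\varepsilon_sT}},$$
so Theorem 2 improves on (4) when $\nu=0$.

Inequalities (7)–(10) use only $\gamma\ge2\eta n/\varepsilon$ and $n\beta\le k/2$, and they allow any $L>0$. We will reuse them in this generality.

If the sender stays silent when $R_t^s=0$, both reward vectors are multiplied by $R_t^s$. The receiver's proof is unchanged. For the sender, condition on the sequence $(R_t^s)$ and delete the silent timeslots. What remains is the protocol with sensing probability one and learning rate $\eta/\varepsilon_s$, run for at most $T$ timeslots. Then (9) gives $\rho_s\le3U_s+2V_s$, so Theorems 1 and 2 hold in this variant too.

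## 5 The Reward Distance When Regret Can Be Negative

### 5.1 A Counterexample

The bias $\beta/q_{f,t}$ keeps an unused channel's weight from falling far behind. A sender with one radio can therefore follow an open channel that moves between two frequencies. A static receiver with two radios would hear almost all of these transmissions, whereas a static sender could use only one of the frequencies.

**Theorem 3:** Let $n=3$, $k_s=1$, $k_r=2$ and $\varepsilon_s=1$, with perfect sensing. Fix any $\delta\in(0,1)$ and use the parameters (2).

(a) With no PU activity, there is a deterministic oblivious jammer, independent of $T$ and jamming two channels per timeslot, for which $\mathbb P[\Delta_T\ge1/4]\to1$.

(b) With a static jammer on one channel, there are independent Markov PU processes, with transition probabilities depending on $T$, for which $\mathbb P[\Delta_T\ge1/10]\to1$.

*Proof:* First consider any deterministic sequence $(a_{f,t})$ in which channel 3 is never open and the set of open channels is constant on each of $m$ intervals partitioning the timeslots. Let $M$ count the timeslots in which exactly one channel is open and the sender does not choose it. We show that
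$$\mathbb EM=O(m\sqrt T\ln T),\tag{11}$$
with a constant depending only on $\delta$. Take $T$ large. Both parties have $\eta=\sqrt{\ln3/(12T)}$ and $\gamma=6\eta$.

*Step 1: the sender's weights stay comparable.* For the sender, $q_{f,t}\le\pi_{f,t}+2\eta$, and (7) gives
$$\frac1\eta\ln\frac{\pi_{f,t+1}}{\pi_{f,t}}=g'_{f,t}-\frac1\eta\ln\frac{W_t}{W_{t-1}}\ge g'_{f,t}-\frac{g_{I_t,t}+3\beta^s}{1-\gamma}.\tag{12}$$
The last fraction is at most $1+o(1)$, so $\pi_{f,t+1}\ge\pi_{f,t}/2$ always. If $\pi_{f,t}\le1/T$, then
$$g'_{f,t}\ge\frac{\beta^s}{2\eta+1/T}\longrightarrow\sqrt{\frac{\ln(6/\delta)}{\ln3}}>1,$$
and hence $\pi_{f,t+1}\ge\pi_{f,t}$. By induction, $\pi_{f,t}\ge1/(2T)$ for all $f$ and $t$.

*Step 2: the receiver keeps listening on channels 1 and 2.* In this step all quantities belong to the receiver. Let $\{f,f'\}=\{1,2\}$ and $D_t=\ln(w_{3,t}/w_{f,t})$. The only strategy omitting $f$ is $\{3,f'\}$, and the only one omitting 3 is $\{f,f'\}$. The ratio of their weights is $e^{D_t}$.

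Channel 3 earns nothing, so $D_t-D_{t-1}\le\eta\beta^r/q_{3,t}$. This is always at most $1$, because $q_{3,t}\ge\gamma/2=3\eta$. If $D_{t-1}\ge0$, then $\pi_{3,t}\ge1/2$ and $q_{3,t}\ge1/4$, so the increment is at most $4\eta\beta^r$. As $D_0=0$, it follows that
$$D_t\le d:=1+4\eta\beta^rT.$$
By (2), $d$ does not depend on $T$. Thus $q^r_{f,t}\ge c:=1/(2+2e^d)$ for $f=1,2$ and all $t$.

*Step 3: the sender finds the open channel.* Let $J$ be one of the $m$ intervals, and suppose only $f$ is open on it. Sum (12) over $J$. By Step 1, the left side telescopes to at most $\ln(2T)/\eta$. Multiply by $1-\gamma$ and take expectations, using $\mathbb E_tg'_{f,t}\ge g_{f,t}$:
$$\mathbb E\sum_{t\in J}\big(g^s_{f,t}-g^s_{I^s_t,t}\big)\le\frac{\ln(2T)}\eta+(\gamma+3\beta^s)T=O(\sqrt T\ln T).$$
The summand equals $\mathbf 1[f\in I_t^r]\,\mathbf 1[f\notin I_t^s]$. By Step 2 and conditional independence, its expectation is at least $c\,\mathbb P[f\notin I_t^s]$. Summing over the intervals proves (11).

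*Step 4: the two environments.* Let $N_f$ count the timeslots in which $f$ is open, and let $N_*$ count those in which exactly one channel is open. Then $G^{\max}(s)\le\max\{N_1,N_2\}$, while the receiver's strategy $\{1,2\}$ earns at least $N_*-M$. Hence
$$T\Delta_T\ge N_*-\max\{N_1,N_2\}-M.\tag{13}$$

For (a), during $2^j\le t<2^{j+1}$ the jammer leaves only channel 1 open if $j$ is even, and only channel 2 if $j$ is odd. Then $N_*=T$ and $m=O(\ln T)$, and a geometric sum gives $N_1,N_2\le2T/3+1$. By (11), $M/T\to0$ in probability. So (13) gives $\Delta_T\ge1/3-o(1)$ in probability.

For (b), the jammer stays on channel 3. Channels 1 and 2 follow independent stationary Markov chains that pass from busy to idle with probability $T^{-3/4}$, and from idle to busy with probability $3T^{-3/4}$. Each is idle with probability $1/4$.

The joint chain is reversible with spectral gap $4T^{-3/4}$, so the time average of any indicator has variance $O(T^{-1/4})$. Thus $N_1/T$ and $N_2/T$ tend to $1/4$, and $N_*/T$ tends to $3/8$, in probability. Also $\mathbb Em=O(T^{1/4})$. Conditioning on the PU trajectories and applying (11) gives $\mathbb EM=O(T^{3/4}\ln T)$. Now (13) gives $\Delta_T\ge1/8-o(1)$ in probability. □

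**Discussion.** Part (a) refutes convergence in the non-stochastic formulation of [1]. Part (b) uses only a jammer and a PU model named in [1]. It refutes (4), whose right side does not involve the transition probabilities. We do not settle whether the rate $1/\sqrt T$ holds in narrower settings, such as $k_s=k_r$, or the four named jammers with a constant depending on fixed PU statistics.

### 5.2 Restoring Convergence

The counterexample exploits a bias $\beta/q_{f,t}$ that can be as large as a true reward. Taking $\beta$ much smaller than $\gamma$ prevents this.

**Theorem 4:** In the model of Section 2, let each party use
$$\gamma=T^{-1/3},\qquad\beta=T^{-2/3},\qquad\eta=\varepsilon\gamma/(2n).$$
For fixed $n$, $\varepsilon_s$ and $\delta\in(0,1)$, and all large $T$, with probability at least $1-\delta$ both $|\rho_s|$ and $|\rho_r|$ are $O(T^{2/3})$. Hence $\Delta_T=O(T^{-1/3})$. The constants do not depend on the jammer or the PUs.

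*Proof:* Fix a party. Inequalities (9) and (10), with $L=\ln(4(n+1)/\delta)$, give $\rho\le O(T^{2/3})$ with probability at least $1-\delta/4$.

For the lower bound, let $y_t=\sum_f\pi_{f,t}g'_{f,t}$. Jensen's inequality gives $\eta y_t\le\ln(W_t/W_{t-1})$. Since $W_T/W_0\le\exp(\eta\max_iG'_i)$, we get $\sum_ty_t\le\max_iG'_i$. Therefore
$$-\rho\le\sum_t(g_{I_t,t}-y_t)+k\max_f\sum_t(g'_{f,t}-g_{f,t}).\tag{14}$$
As $q_f\ge\gamma/n$, the conditional means of the summands satisfy
$$\mathbb E_t(g_{I_t,t}-y_t)\le\sum_f(q_f-\pi_f)g_f\le\gamma k,\qquad \mathbb E_t(g'_f-g_f)=\frac{\beta}{q_f}\le\frac{n\beta}{\gamma}.$$
Both bounds are $O(T^{-1/3})$.

The conditional variances are $O(T^{1/3})$. Indeed, $\pi_f\le2q_f$ gives $0\le y_t\le3k/\varepsilon$, while $0\le g'_f\le2n/(\varepsilon\gamma)$ and $\mathbb E_tg'_f=O(1)$. After the conditional means are subtracted, each of the $n+1$ sums in (14) is therefore a martingale with variance $O(T^{4/3})$. Chebyshev's inequality gives $-\rho\le O(T^{2/3})$ with probability at least $1-\delta/4$. A union bound over both directions and both parties finishes the proof. □

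## 6 Conclusion

Both regret bounds behind the main theorem of [1] follow from the pathwise inequality (7) and two exponential moment estimates. They give a normalized reward distance of $O(1/\sqrt T)$ provided that neither regret falls below $-O(\sqrt T)$. For general jammers, the original parameters do not guarantee convergence at all. A smaller bias with more exploration guarantees it at rate $T^{-1/3}$. We do not know whether that rate is the best possible for this protocol.
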